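# Minimax estimation under totally unimodular constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a polynomial-time estimator of a Gaussian mean that is minimax optimal, up to a polylogarithmic factor, on every totally unimodular (TU) model. The guarantee holds at every noise level and allows latent variables. It needs no symmetry, entropy condition or list of vertices. Least squares can lose a polynomial factor on the same models. The estimator solves one second-order cone program and then projects. Its analysis extends the localization of electrical flows from graphs to all TU matrices.

## 1 Introduction

Fixed-design regression, denoising and shape-constrained learning share the observation model
$$y=\theta+\sigma g,\qquad g\sim N(0,I_p),\tag{1}$$
where $\sigma$ is known and $\theta$ lies in a known convex set $\mathcal K$. The best possible guarantee is the minimax risk
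$$R=\inf_{\hat\theta}\sup_{\theta\in\mathcal K}\mathbb E\|\hat\theta(y)-\theta\|^2 .$$
Neykov [15] determined $R$ up to constants for every bounded convex set, using an estimator that searches through exponentially large packings. This leaves the algorithmic problem open:
$$\textit{For which sets }\mathcal K\textit{ can }R\textit{ be nearly attained in polynomial time?}\tag{2}$$

The general positive answers require $\mathcal K$ to be symmetric or to come with a list of its vertices (cf. Section 3.3). Combinatorial constraints, such as orders, matchings, paths and group covers, usually meet neither requirement. Least squares is tractable for these constraints, but it can be far from optimal when the noise exceeds the range of a single coordinate.

This paper approaches (2) through an idea of El Halabi and Cevher [9]. They describe combinatorial structure by linear inequalities with a TU matrix, possibly over latent variables, and use the integrality of the resulting polytope to compute tight convex relaxations. They do not study estimation risk. We show that the same descriptions lead to nearly optimal estimators. Integrality makes projection nearly optimal once every coordinate of the noise has bounded variance. A linear smoother can enforce this bound at the price of a bias, and total unimodularity forces the bias to be comparable to $R$.

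The contributions are the following. Theorem 1 answers (2) for the whole class of TU models, with risk $O(R\log^{12}m)$ for $m$ constraints. The same computation approximates $R$ itself. Proposition 2 extends a theorem of Schild, Rao and Srivastava [19] on electrical flows to all TU matrices. Proposition 3 deduces that, under TU constraints, coordinates that can be perturbed one at a time can also be perturbed together.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, and $H_i$ for row $i$ of a matrix $H$. Absolute values, minima and inequalities are entrywise, while $\preceq$ is the semidefinite order. The symbols $\lesssim$ and $\gtrsim$ hide universal constants. The Euclidean projection onto $\mathcal K$ is $\mathrm{proj}_{\mathcal K}$. A matrix is TU if all its square minors lie in $\{0,\pm1\}$.

**Definition 1 (TU model, after [9]).** Let $A\in\mathbb R^{m\times d}$ be TU and $c\in\mathbb Z^m$, where the system $A\beta\le c$ is feasible and includes the bounds $0\le\beta\le1$. Let $E=[I_p\ \ 0]$. The associated TU model is
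$$\mathcal K=E\mathcal P,\qquad \mathcal P=\{\beta\in\mathbb R^d:A\beta\le c\}.$$
The last $d-p$ variables are latent. The slack of $\beta$ is $s(\beta)=c-A\beta$.

All vertices of $\mathcal P$, and hence of $\mathcal K$, are binary [20, Chapter 19]. We assume that $\mathcal K$ is not a single point. The two-point testing bound gives
$$R\gtrsim\min\{\operatorname{diam}(\mathcal K)^2,\sigma^2\}.\tag{3}$$
In particular, $R\gtrsim1$ when $\sigma\ge1$.

**Definition 2 (Regular subspace).** A subspace of $\mathbb R^m$ is *regular* if it is the range of a TU matrix. A vector $z$ *conforms* to $u$ if $z_ju_j>0$ whenever $z_j\ne0$.

We use three classical facts, due to Tutte and Camion [17, 20].

- **F1.** A subspace is regular iff each of its vectors $u$ is a nonnegative combination of $\{0,\pm1\}$-vectors of the subspace that conform to $u$.
- **F2.** Regularity is preserved by deleting coordinates and by constraining coordinates to be zero.
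- **F3.** The linear dependencies among the coordinates of a regular subspace form a regular matroid, which determines the subspace up to the signs of the coordinates. Modulo 2, the integer vectors of the subspace form the cocycle space of this matroid.

The longer proofs are in the appendices.

## 3 Estimation by flattening the noise

### 3.1 Foundations

We first identify the noise under which projection works well.

**Definition 3 (Flat noise).** A centered Gaussian vector $\xi\in\mathbb R^p$ is *flat* if $\operatorname{Cov}(\xi)\preceq\sigma^2I$ and $\operatorname{Var}(\xi_i)\le1$ for all $i$. For any centered Gaussian $\xi$, put
$$\Omega(\xi)=\mathbb E\max_{v\in\mathcal K-\mathcal K}\Big\{\langle\xi,v\rangle-\tfrac12\|v\|^2\Big\}.$$

For $\theta\in\mathcal K$, the error $v=\mathrm{proj}_{\mathcal K}(\theta+\xi)-\theta$ satisfies $\|v\|^2\le\langle\xi,v\rangle$. Moreover, $\mathcal K-\mathcal K$ is closed under halving. Therefore
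$$\mathbb E\|\mathrm{proj}_{\mathcal K}(\theta+\xi)-\theta\|^2\le2\,\Omega(\xi)\le8\,\Omega(\xi/2).\tag{4}$$

**Lemma 1.** *If $\sigma\ge m^{-2}$ and $\xi$ is flat, then $\Omega(\xi)\lesssim R\log^{3/2}m$.*

The proof uses only integrality. It combines a covering bound obtained from the minimax risk (cf. [15, 23]), the identity $\|v-v'\|_1=\|v-v'\|^2$ for binary vectors (cf. [10]), and the Hyers–Ulam argument for approximately convex functions [12].

*Proof.* Let $\varepsilon^2=CR$, where $C\ge8$ is large enough that (3) gives $\varepsilon\ge\min\{\operatorname{diam}\mathcal K,\sigma\}$. We construct a set $\mathcal N\subset\mathcal K$ and a map $Q:\mathcal K\to\mathcal N$ that sends vertices to vertices, with
$$\|x-Q(x)\|\le2\varepsilon,\qquad \sigma^2\log|\mathcal N|\lesssim R\log m.\tag{5}$$
If $\varepsilon\ge\operatorname{diam}\mathcal K$, a single vertex suffices, so assume $\varepsilon\ge\sigma$. Suppose that $N\ge2$ points of $\mathcal K$ lie in a ball of radius $2\varepsilon$ and are more than $\varepsilon$ apart. Fano's inequality gives
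$$R\ge\frac{\varepsilon^2}{4}\Big(1-\frac{8\varepsilon^2/\sigma^2+\log2}{\log N}\Big),$$
so $\log N\le18\varepsilon^2/\sigma^2$. For $\rho\ge\varepsilon$, the same bound holds for $\rho$-separated points of $\mathcal K$ within $2\rho$ of some $x\in\mathcal K$, since we can contract them toward $x$. Halving the radius $O(\log m)$ times, from $\sqrt p$ to $\varepsilon$, yields an $\varepsilon$-net. For each net point, add one vertex within distance $\varepsilon$ if there is one. This gives (5).

Let $\varphi(x)=\langle\xi,x-Q(x)\rangle$ and $\Phi(\xi)=\sup_{\mathcal K}\varphi<\infty$. At a vertex $v$ we have $\|v-Q(v)\|_1\le4\varepsilon^2$, so $\varphi(v)\le a:=4\varepsilon^2\|\xi\|_\infty$. Let $\delta\ge0$ be the maximum of $\langle\xi,\cdot\rangle$ over the vectors $(z+z')/2-z''$ of norm at most $4\varepsilon$, with $z,z',z''\in\mathcal N$. Then
$$\varphi\Big(\frac{x+x'}2\Big)\le\frac{\varphi(x)+\varphi(x')}2+\delta .$$
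Hence $\varphi\le a+h\delta$ on averages of $2^h$ vertices.

Take $h=\lceil\log_2(p+1)\rceil$. Any $x\in\mathcal K$ is a convex combination of $p+1$ vertices. Rounding its weights down to multiples of $2^{-h-1}$ retains at least half of the mass. Thus $x=(x'+x'')/2$, where $x'$ is an average of $2^h$ vertices and $x''\in\mathcal K$. It follows that $\Phi\le(a+h\delta+\Phi)/2+\delta$, that is, $\Phi\le a+(h+2)\delta$. The Gaussian maximal inequality and (5) give $\mathbb Ea+\mathbb E\delta\lesssim R\sqrt{\log m}$.

Finally, let $x,x'\in\mathcal K$ and $q=Q(x)-Q(x')$. Then
$$\langle\xi,x-x'\rangle-\tfrac12\|x-x'\|^2\le\Phi(\xi)+\Phi(-\xi)+8\varepsilon^2+\Big(\langle\xi,q\rangle-\tfrac14\|q\|^2\Big).$$
For each fixed $q$, the last bracket $G_q$ satisfies $\mathbb E\exp(G_q/2\sigma^2)\le1$. Hence $\mathbb E\max_qG_q\le4\sigma^2\log|\mathcal N|\lesssim R\log m$. ∎

### 3.2 Least squares

When $\sigma\le1$, the noise in (1) is already flat. For larger noise, least squares can fail, as shown in [18] for pyramids and multivariate isotonic regression. Earlier counterexamples for other convex sets appear in [3, 22].

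The following TU pyramid exhibits a polynomial loss. For an integer $k\ge2$, let $p=k^3$, $r=k^2$ and $\sigma=k$. Impose $x_j\le x_{r+1}=\dots=x_p$ for all $j\le r$. Estimating the first $r$ coordinates by zero and averaging the others shows that $R\le2p^{2/3}$.

At $\theta=0$, least squares maximizes $2\sigma\langle g,x\rangle-\|x\|^2$. The feasible point $(2\pi)^{-1/2}\big((1_{g_j>0})_{j\le r},1,\dots,1\big)$ has expected objective at least $p/2\pi$. By Cauchy–Schwarz, the expected objective at the maximizer $\hat\theta$ is at most $2\sigma(r+\sqrt p)(\mathbb E\hat\theta_p^2)^{1/2}$. So $\mathbb E\hat\theta_p^2\gtrsim1$, and the risk is $\gtrsim p\gtrsim p^{1/3}R$.

### 3.3 Symmetric sets, vertex lists and particular orders

Linear estimators are nearly minimax on hyperrectangles [8], on symmetric polytopes with few facets [13], and on intersections of centered ellipsoids [14]. Neykov [16] treats further families of symmetric bodies. TU models are generally asymmetric.

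For a polytope with $N$ listed vertices, Zhang [22, 23] obtains the ratio $O((\log N/\log\log N)^{1/3})$ in time polynomial in $N$. A TU model can have exponentially many vertices. This ratio is then polynomial in $p$, and the running time is exponential.

Explicit rates are known for particular constraints, including isotonic regression on lattices [5, 11] and flows on certain trees [4]. Those analyses use the geometry of the lattice or the tree.

## 4 An estimator for totally unimodular models

We seek a smoother $H$ whose rows have norm at most $1/\sigma$. Suppose that $(I-H)E=ZA$. For $\theta=E\beta$ with $\beta\in\mathcal P$, we then have
$$Hy+Zc=\theta+Zs(\beta)+\sigma Hg.\tag{6}$$
Slacks are nonnegative, so the $\ell_1$-norm of the bias is at most $\mathbf 1^\top|Z|s(\beta)$. This bound is affine in $\beta$, and its maximum over $\mathcal P$ is a linear program. Dualizing that program leads to the following definition.

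**Definition 4 (Flattening program).** Let $B$ be the value of the second-order cone program
$$\min_{H,Z,\pi}\Big\{c^\top\pi:\ (I-H)E=ZA,\ \ |Z|^\top\mathbf 1\le\pi,\ \ A^\top\pi=0,\ \ \|H_i\|\le1/\sigma\ \ \forall i\Big\}.\tag{7}$$

For $1<\sigma\le\sqrt p$, the estimator has three steps.

1. Find a feasible point of (7) with value at most $B+1$.
2. Form $\tilde y$ by clipping each entry of $Hy+Zc$ to $[-\Gamma,\Gamma]$, where $\Gamma=\lceil1+4\sqrt{\log m}\rceil$.
3. Output
$$\hat\theta=\mathrm{proj}_{\mathcal K}\big(y+(I+HH^\top)^{-1}(\tilde y-y)\big).$$

Step 3 falls back on $y$ in the directions where $H$ would amplify the noise. For all other values of $\sigma$, the estimator is $\mathrm{proj}_{\mathcal K}(y)$.

For fixed $H$, (7) is a linear program. Its value is convex in $H$, and the box rows of $A$ make it 1-Lipschitz in the entrywise $\ell_1$-norm. The ellipsoid method therefore performs Step 1 in polynomial time. The projection is a convex quadratic program over $\mathcal P$.

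**Theorem 1 (Near-minimax estimation).** *For every TU model and every $\sigma>0$, this polynomial-time estimator satisfies*
$$\sup_{\theta\in\mathcal K}\mathbb E\|\hat\theta-\theta\|^2\lesssim R\log^{12}m .$$

The main difficulty is to show that the smoothing costs little more than every estimator must pay.

**Proposition 1 (Cost of flattening).** *If $1<\sigma\le\sqrt p$, then $B\lesssim R\log^{11}m$.*

**Remark 1.** Integrality alone does not imply Proposition 1. Take a normalized Hadamard matrix of order $p+1$, remove its constant column, and map its rows to $\{0,1\}^p$. Their convex hull contains all the points $(\mathbf 1\pm e_i)/2$. At $\sigma=2$, identity (10) below gives $B\ge p/4$, whereas least squares shows that $R\lesssim\sqrt{p\log p}$.

**Remark 2.** For $1<\sigma\le\sqrt p$, the middle expression in (9) below approximates $R$ within a factor $O(\log^{12}m)$. It can be estimated in randomized polynomial time, by solving (7) and averaging the values of random quadratic programs.

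## 5 From single perturbations to joint perturbations

By duality, a large value of $B$ means that many coordinates can each be moved by a short feasible perturbation. A minimax lower bound needs them to move together, although their perturbations may compete for the same slack. The next two results overcome this competition.

### 5.1 Localization

**Proposition 2 (Localization).** *Let $\Lambda\subset\mathbb R^m$ be regular, let $W$ be a positive diagonal matrix, and let $\Pi$ be the orthogonal projector onto $W^{1/2}\Lambda$. Then*
$$\big\|\,|\Pi|\,\big\|\lesssim\log^3(m+1).$$

For a general subspace, this norm can be of order $\sqrt m$. When $\Lambda$ is the space of potential differences on the edges of a graph with $n$ vertices, Schild, Rao and Srivastava [19] proved that for all weights
$$\big\|\,|\Pi|\,\big\|\lesssim\log^2n.\tag{8}$$
We extend (8) through Seymour's decomposition theorem [21]. The recursion splits the decomposition tree at a centroid, as Aprile and Fiorini [1] do for extended formulations.

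### 5.2 Joint perturbations

**Proposition 3 (Joint perturbation).** *Let $1<\sigma\le\sqrt p$, $t>0$ and $r\in\mathbb R_+^m$. Suppose that for each $i$ in a set $\mathcal I\subset\{1,\dots,p\}$ there is $u^i\in\mathbb R^d$ with*
$$u^i_i=t,\qquad\|Eu^i\|\le\sigma t,\qquad|Au^i|\le r .$$
*Then there is a centered Gaussian vector $u\in\mathbb R^d$ with*
$$\operatorname{Cov}(Eu)\preceq\sigma^2t^2I,\qquad\operatorname{Var}(A_ju)\le r_j^2\ \ \forall j,\qquad\mathbb E\|Eu\|^2\gtrsim\frac{t^2|\mathcal I|}{\log^8m}.$$

For Lipschitz constraints, a statement of this kind without the covariance bound follows from Bourgain's embedding theorem [2]. The covariance bound is what hides the perturbation in the noise.

## 6 Examples

Theorem 1 applies to each of the following models without any entropy calculation.

**Hierarchical and dispersive models.** The constraints $\theta_{\rm child}\le\theta_{\rm parent}$ are TU on every directed acyclic graph. So are the refractory constraints of [9], which bound the mass in each window of consecutive coordinates by one.

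**Group covers.** Let $G$ be the incidence matrix between coordinates and groups. The model $\theta\le G\omega$, $\mathbf 1^\top\omega\le k$, with latent $\omega$ and integer $k$, is covered whenever $G$ with an appended row of ones is TU [9].

**Matchings and paths.** Doubly stochastic matrices with any set of forbidden entries form a TU model, as does any chosen subset of their entries. With edges as latent variables, we also obtain transversal matroid polytopes and the node marginals of a random source–sink path in a directed acyclic graph.

## 7 Conclusions

A TU description of a model is enough to estimate over it almost optimally, in polynomial time and at any noise level. Integrality controls the error of the projection, and localization controls the bias of the preceding smoother. The exponent 12 has not been optimized. The proof uses the unit box and the integrality of $c$, and it does not cover TU systems with arbitrary real right-hand sides.

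## A Proof of Theorem 1

**The range $1<\sigma\le\sqrt p$.** Let $\theta=E\beta$ with $\beta\in\mathcal P$, and put $b=Zs(\beta)$ and $\zeta=\sigma Hg$. Feasibility in (7) gives
$$\|b\|_1\le\pi^\top s(\beta)=c^\top\pi\le B+1,\qquad\operatorname{Var}(\zeta_i)\le1 .$$
Let $b'=\tilde y-\theta-\zeta$. By (6), and because clipping is 1-Lipschitz,
$$|b_i'|\le\min\{|b_i|,2\Gamma\}+\big(|\zeta_i|-4\sqrt{\log m}\big)_+ .$$
The last term has second moment at most $m^{-8}$. Hence $\mathbb E\|b'\|^2\le4\Gamma(B+1)+2$.

Put $S=(I+HH^\top)^{-1}$. The point projected in Step 3 is $\theta+\xi+Sb'$, where
$$\xi=\sigma(I-S)g+\sigma SHg .$$
Both $(I-S)^2$ and $SHH^\top S$ are dominated by $I$ and by $HH^\top$. Thus $I-S$ and $SH$ have operator norm at most one and rows of norm at most $1/\sigma$, so $\xi/2$ is flat. Both $S$ and the projection are nonexpansive. By (4), Lemma 1 and Proposition 1,
$$\mathbb E\|\hat\theta-\theta\|^2\lesssim\Omega(\xi/2)+(B+1)\sqrt{\log m}\lesssim R\log^{12}m.\tag{9}$$

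**The other ranges.** If $\sigma>\sqrt p$, the loss is at most $\operatorname{diam}(\mathcal K)^2\lesssim R$ by (3). If $m^{-2}\le\sigma\le1$, apply (4) and Lemma 1 to $\xi=\sigma g$.

Now let $\sigma<m^{-2}$. Least squares has risk at most $\sigma^2\dim\mathcal K$, and we show that $R$ has the same order. For each slack that is not identically zero on $\mathcal P$, choose a vertex where it is at least one. At the average $\beta^0$ of these vertices, all such slacks are at least $1/m$.

Let $v$ be parallel to the affine hull of $\mathcal K$, and lift it to a vector $u$ parallel to that of $\mathcal P$. Decompose $Au$ by F1 and discard the terms that vanish on the observed coordinates. The remaining coefficients sum to at most $\|v\|_1$. This gives a lift $u'$, still parallel to the affine hull of $\mathcal P$, with $\|Au'\|_\infty\le\|v\|_1$.

Within its affine hull, $\mathcal K$ therefore contains a Euclidean ball around $E\beta^0$ of radius $1/(m\sqrt p)\ge\sigma\sqrt p$. This ball contains a cube of half-side $\sigma$, so $R\gtrsim\sigma^2\dim\mathcal K$. ∎

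## B Proof of Proposition 1

**Duality.** Define
$$\rho_i(\beta)=\max\{u_i-\|Eu\|/\sigma:\ |Au|\le s(\beta)\}\in[0,\tfrac12].$$
We claim that
$$B=\max_{\beta\in\mathcal P}\sum_{i=1}^p\rho_i(\beta).\tag{10}$$
By linear programming duality, minimizing (7) over $\pi$ gives $\max_{\beta\in\mathcal P}\mathbf 1^\top|Z|s(\beta)$. Sion's minimax theorem exchanges this maximum with the infimum over $(H,Z)$, after which the rows decouple. By linear programming duality again, the optimal cost of row $i$ is
$$\min_{\|h\|\le1/\sigma}\ \max_{|Au|\le s(\beta)}\ (u_i-h^\top Eu)=\rho_i(\beta).$$
This proves (10). The calculation for one row is the modulus-of-continuity duality for linear functionals [7].

**Single perturbations.** Fix $\beta\in\mathcal P$ and $0<t\le1/2$, and let $\mathcal I_t=\{i:\rho_i(\beta)\ge t\}$. For $i\in\mathcal I_t$, scaling down a maximizer gives a vector $u$ with $u_i=t$, $\|Eu\|\le\sigma t$ and $|Au|\le s(\beta)$.

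The matrix $A$ contains the unit rows, so the coordinates of $u$ appear among those of $Au$. Decompose $Au$ by F1 and keep only the terms that are nonzero at $u_i$. Their coefficients sum to $t$, and discarding conforming terms increases no entry in absolute value. The resulting vector $u^i$ satisfies the hypotheses of Proposition 3 with $r=\min\{s(\beta),t\mathbf 1\}$.

**Comparison with $R$.** Let $u$ now be the Gaussian vector of Proposition 3, and put $V=\mathbb E\|Eu\|^2$. Since $r\le t\mathbf 1$, the vector $\xi=Eu/t$ is flat.

Let $\kappa=1/(4\sqrt{\log m})$. The event $\mathcal E=\{\kappa|Au|\le r\}$ fails with probability at most $2m^{-7}\le1/64$. As $\mathbb E\|Eu\|^4\le3V^2$, Cauchy–Schwarz gives $\mathbb E[\|Eu\|^21_{\mathcal E}]\ge V/2$. On $\mathcal E$ we have $\beta+\kappa u\in\mathcal P$. Choosing $v=\kappa Eu\,1_{\mathcal E}$ in Definition 3 yields
$$\Omega(\xi)\ge\Big(\frac\kappa t-\frac{\kappa^2}2\Big)\frac V2\ge\frac{\kappa V}{4t}\gtrsim\frac{t|\mathcal I_t|}{\log^{17/2}m}.$$
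Lemma 1 now gives $t|\mathcal I_t|\lesssim R\log^{10}m$. Summing over dyadic scales,
$$\sum_i\rho_i(\beta)\le1+2\sum_{k=1}^{\lceil\log_2p\rceil}2^{-k}|\mathcal I_{2^{-k}}|\lesssim R\log^{11}m .$$
∎

## C Proof of Proposition 2

We use Seymour's theorem [21] in its tree form [1, 6].

> Every regular matroid is assembled from regular pieces placed on the nodes of a tree. Each piece is graphic, cographic, or of rank at most five (the $R_{10}$ case). Nonadjacent pieces are disjoint. Adjacent pieces share nothing, one element that is a loop of neither, or a three-element circuit of both. The ground set consists of the unshared elements. The cocycles are the restrictions to these elements of the binary vectors that are cocycles in every piece.

**Gluing over the reals.** Represent each piece by a regular subspace. The shared sets within a piece are disjoint, so we may choose signs so that every shared triple satisfies $u_1+u_2+u_3=0$. On a shared set, both adjacent pieces then project onto the same space: $\{0\}$, $\mathbb R$, or this plane. Let the *glued space* consist of the vectors whose restriction to each piece lies in the subspace of that piece.

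The glued space is regular. To see this, attach one piece at a time, and decompose a vector by F1 on both sides of the new shared set. On that set, the nonzero conforming $\{0,\pm1\}$-traces are linearly independent. For instance, the traces conforming to $(a+b,-a,-b)$ with $a,b>0$ are $(1,-1,0)$ and $(1,0,-1)$. Each trace therefore has the same total coefficient on both sides, and its terms can be paired. Terms with zero trace extend by zero. This verifies F1.

The real and binary glued spaces have the same dimension, namely the sum of the ranks of the pieces minus the sum of the ranks of the shared sets. Hence the integer vectors of the first reduce modulo 2 onto the second. By F3, deleting the shared coordinates recovers $\Lambda$ up to signs, which do not affect $|\Pi|$.

**Single pieces.** Graphic pieces obey (8); loops can be dropped and parallel edges merged without changing the norm. For a cographic piece, $I-\Pi$ is a graphic projector with reciprocal weights. For a piece of rank at most five, $\||\Pi|\|\le\|\Pi\|_F\le\sqrt5$. All three classes are closed under deleting coordinates, so these bounds also allow zero weights.

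**Replacing a branch by weights.** Choose a node of the tree whose removal leaves branches with at most $m/2$ unshared elements each. Let $\Lambda_0$ be its subspace. Branch $a$ has a set $\mathcal S_a$ of unshared elements and shares a set $\mathcal T_a$ with the central piece. Gluing the branch and deleting its internal shared coordinates gives a regular subspace $\Lambda_a$ on $\mathcal T_a\cup\mathcal S_a$. By F2, the space $\Lambda_a^\circ=\{z:(0,z)\in\Lambda_a\}$ is also regular.

For a trace $\tau$ on $\mathcal T_a$, let $h_a(\tau)$ minimize the energy $z^\top Wz$ subject to $(\tau,z)\in\Lambda_a$. The map $h_a$ is linear, and its range is $W$-orthogonal to $\Lambda_a^\circ$. We claim that the minimum energy has the form
$$q_a(\tau)=\sum_{e\in\mathcal T_a}\gamma_e\tau_e^2,\qquad\gamma_e\ge0.\tag{11}$$
This is clear when $|\mathcal T_a|\le1$. For a triple, the squares $\tau_1^2,\tau_2^2,\tau_3^2$ form a basis of the quadratic forms on the plane, so only the signs are in question. Apply F1 to the minimizing extension of $(2,-1,-1)$. It splits into conforming parts with traces $(1,-1,0)$, $(1,0,-1)$ and $0$. Conforming parts have nonnegative $W$-inner products, so
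$$q_a(2,-1,-1)\ge q_a(1,-1,0)+q_a(1,0,-1).$$
This says that $\gamma_1\ge0$, and (11) follows by symmetry.

**The recursion.** Give the shared coordinates of $\Lambda_0$ the weights $\gamma_e$, keep the other weights, and let $\Pi_0$ be the resulting projector. Branches with $\mathcal S_a=\emptyset$ have zero weights, so at most $3m$ weights are positive. Thus $\||\Pi_0|\|\lesssim\log^2(m+1)$.

The space $\Lambda$ is the $W$-orthogonal sum of the spaces $\Lambda_a^\circ$ and the space obtained by extending vectors of $\Lambda_0$ through the maps $h_a$. By (11), the map
$$(\sqrt{\gamma_e}\,\tau_e)_{e\in\mathcal T_a}\longmapsto W^{1/2}h_a(\tau)$$
is an isometry on a space of dimension at most two. Extend it by zero on the orthogonal complement. Let $U$ be the block-diagonal matrix formed from these maps and the identity on the unshared central coordinates. Each branch block has Frobenius norm at most $\sqrt2$, so $\||U|\|\le\sqrt2$. Writing $\Pi_a^\circ$ for the projector onto $W^{1/2}\Lambda_a^\circ$, we have
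$$\Pi=U\Pi_0U^\top+\bigoplus_a\Pi_a^\circ .$$
Let $\ell(m)$ be the supremum of $\||\Pi|\|$ over weighted regular subspaces with at most $m$ coordinates. We have shown that $\ell(m)\le\ell(\lfloor m/2\rfloor)+O(\log^2(m+1))$. Since $\ell(0)=0$, the result follows. ∎

## D Proof of Proposition 3

Assume that $\mathcal I\ne\emptyset$. Maximizing $\mathbb E\|Eu\|^2$ over covariance matrices that satisfy the two upper bounds is a semidefinite program. With $W=\operatorname{diag}(w)$, its dual is
$$\inf\Big\{\sigma^2t^2\operatorname{tr}Y+\|W^{1/2}r\|^2:\ \ Y\succeq0,\ \ w\ge0,\ \ E^\top(I-Y)E\preceq A^\top WA\Big\}.$$
Since $A$ has full column rank, the dual is strictly feasible. Hence there is no duality gap and the primal optimum is attained. It suffices to bound the objective from below at dual feasible points with $w>0$.

Fix such a point, and let $\Delta=(E(A^\top WA)^{-1}E^\top)^{-1}$. This Schur complement satisfies $v^\top\Delta v=\min_{Eu=v}u^\top A^\top WAu$, so $I-Y\preceq\Delta$. Consequently, $\Delta$ has at most $2\operatorname{tr}Y$ eigenvalues below $1/2$.

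**Resolvents.** The subspace $\{(Eu,Au):u\in\mathbb R^d\}$ is regular. Give its first block the weight $\lambda>0$ and its second block the weights $w$, and let $\Pi$ be the corresponding projector. Proposition 2 gives $\||\Pi|\|\le\alpha$, where $\alpha=O(\log^3m)$ does not depend on $\lambda$. The first diagonal block is
$$\Pi_{11}=\lambda E(\lambda E^\top E+A^\top WA)^{-1}E^\top=\lambda(\Delta+\lambda I)^{-1}.$$
Since $\Pi$ fixes $(\sqrt\lambda\,Eu,\,W^{1/2}Au)$, the matrix $Z_\lambda=\lambda^{-1/2}\Pi_{12}W^{1/2}$ satisfies
$$\Delta(\Delta+\lambda I)^{-1}E=Z_\lambda A,\qquad\big\||Z_\lambda|r\big\|\le\alpha\lambda^{-1/2}\|W^{1/2}r\|.\tag{12}$$

**A filter built from resolvents.** A single resolvent decays too slowly on the large eigenvalues of $\Delta$. Instead, put $L=2\log(4p)$ and $F=\operatorname{sech}(L\sqrt\Delta)$. The eigenvalue count gives
$$\|F\|_F^2\le2\operatorname{tr}Y+4pe^{-\sqrt2L}\le2\operatorname{tr}Y+\frac1{4p}.\tag{13}$$
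The partial fraction expansion of the hyperbolic secant gives, for $x\ge0$,
$$1-\operatorname{sech}(L\sqrt x)=\sum_{k\ge0}\nu_k\frac{x}{x+\lambda_k},\qquad\nu_k=\frac{4(-1)^k}{\pi(2k+1)},\quad\lambda_k=\frac{\pi^2(2k+1)^2}{4L^2}.$$
Here $\sum_k|\nu_k|\lambda_k^{-1/2}=L$. The series $Z_*=\sum_k\nu_kZ_{\lambda_k}$ therefore converges absolutely, and (12) gives
$$(I-F)E=Z_*A,\qquad\big\||Z_*|r\big\|\le\alpha L\|W^{1/2}r\|.\tag{14}$$

**Testing on the single perturbations.** For $i\in\mathcal I$, apply row $i$ of (14) to $u^i$:
$$t=F_iEu^i+(Z_*Au^i)_i\le\sigma t\|F_i\|+(|Z_*|r)_i .$$
Square and sum over $\mathcal I$. By (13), (14) and $\sigma^2\le p$,
$$t^2|\mathcal I|\le4\sigma^2t^2\operatorname{tr}Y+\frac{t^2}2+2\alpha^2L^2\|W^{1/2}r\|^2 .$$
Since $|\mathcal I|\ge1$ and $\alpha^2L^2\lesssim\log^8m$, the dual objective is $\gtrsim t^2|\mathcal I|/\log^8m$. ∎

## References

1. M. Aprile and S. Fiorini. Regular matroids have polynomial extension complexity. *Math. Oper. Res.*, 2022.
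2. J. Bourgain. On Lipschitz embedding of finite metric spaces in Hilbert space. *Israel J. Math.*, 1985.
3. Sourav Chatterjee. A new perspective on least squares under convex constraint. *Ann. Statist.*, 2014.
4. Sabyasachi Chatterjee and J. Lafferty. Denoising flows on trees. *IEEE Trans. Inf. Theory*, 2018.
5. H. Deng and C.-H. Zhang. Isotonic regression in multi-dimensional spaces and graphs. *Ann. Statist.*, 2020.
6. M. Dinitz and G. Kortsarz. Matroid secretary for regular and decomposable matroids. *SIAM J. Comput.*, 2014.
7. D. Donoho. Statistical estimation and optimal recovery. *Ann. Statist.*, 1994.
8. D. Donoho, R. Liu and B. MacGibbon. Minimax risk over hyperrectangles, and implications. *Ann. Statist.*, 1990.
9. M. El Halabi and V. Cevher. A totally unimodular view of structured sparsity. *AISTATS*, 2015.
10. Q. Han. Set structured global empirical risk minimizers are rate optimal in general dimensions. *Ann. Statist.*, 2021.
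11. Q. Han, T. Wang, S. Chatterjee and R. Samworth. Isotonic regression in general dimensions. *Ann. Statist.*, 2019.
12. D. Hyers and S. Ulam. Approximately convex functions. *Proc. Amer. Math. Soc.*, 1952.
13. A. Javanmard and L. Zhang. The minimax risk of truncated series estimators for symmetric convex polytopes. *ISIT*, 2012.
14. A. Juditsky and A. Nemirovski. Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. *Ann. Statist.*, 2018.
15. M. Neykov. On the minimax rate of the Gaussian sequence model under bounded convex constraints. *IEEE Trans. Inf. Theory*, 2023.
16. M. Neykov. Fast near-optimal estimation over symmetric norm balls. arXiv:2606.01554.
17. J. Oxley. *Matroid Theory*, second edition. Oxford University Press, 2011.
18. A. Prasadan and M. Neykov. Some facts about the optimality of the LSE in the Gaussian sequence model with convex constraint. arXiv:2406.05911.
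19. A. Schild, S. Rao and N. Srivastava. Localization of electrical flows. *SODA*, 2018.
20. A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.
21. P. Seymour. Decomposition of regular matroids. *J. Combin. Theory Ser. B*, 1980.
22. L. Zhang. Nearly optimal minimax estimator for high-dimensional sparse linear regression. *Ann. Statist.*, 2013.
23. L. Zhang. Sharp worst-case minimax risk bounds for projected nearest neighbor estimators. arXiv:2612.45530.
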